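\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb,amsmath,algorithm,algpseudocode}
\newcommand{\tr}[1]{\textbf{tr}\left(#1\right)}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem Statement}

\title{\LARGE \bf Optimal $k$-Leader Selection for One-Dimensional\\
Formations with Noise-Corrupted Leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the selection of $k$ leaders that minimize the total steady-state variance of a noisy consensus network with $n$ nodes. Patterson, McGlohon, and Dyagilev solved this problem in polynomial time on weighted paths and rings, assuming that the leaders are noise-free. This amounts to giving each leader an infinite feedback gain. We extend their result to noise-corrupted leaders with a common finite gain $\kappa$. Let $\omega$ be the largest edge weight divided by $\kappa$, so that the noise-free problem is the limit $\omega\to0$. On any weighted path, we find an exactly optimal leader set in $O(k^2n^6(1+\omega)^4\log^2 n)$ time, and in $O(k^2n^3)$ time if $\omega\le 1/(2n)$. With one more factor of $n$, the same bounds hold on weighted rings in which a single leader is noise-free. The proof rests on an ordering property of optimal leader sets.
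\end{abstract}

\section{INTRODUCTION}

In a leader-follower consensus system, a few \emph{leaders} have access to a reference signal, and the \emph{followers} track it through relative measurements. Such systems model vehicle formations, clock synchronization, and sensor localization. Noise keeps the agents from tracking the reference exactly, and their total steady-state variance measures the \emph{coherence} of the network. The \emph{$k$-leader selection problem} asks for at most $k$ leaders that minimize this variance. It was posed for \emph{noise-free} leaders in~\cite{PB10}. The version with \emph{noise-corrupted} leaders, which are disturbed like the followers and correct their error with a finite gain, was posed in~\cite{LFJ14}.

The noise-free problem is NP-hard on general graphs~\cite{MS12,LPSYZ19}. Patterson, McGlohon, and Dyagilev~\cite{PMD14,PMD17} solved it in $O(n^3)$ time on weighted paths and in $O(kn^3)$ time on weighted rings. In~\cite{PMD14} they name noise-corrupted leaders as a direction for future work. For such leaders, there are convex relaxations and heuristics~\cite{LFJ14}, approximation guarantees from submodularity~\cite{MP17}, and characterizations by centrality and resistance distance, which yield exact solutions for one leader and for two leaders in special graphs~\cite{FL16,PYZ17}. The closely related problem of choosing observations in a Gaussian field has an approximation scheme on graphs of bounded treewidth~\cite{MS12}. Threshold policies are known to be optimal for observing a scalar random walk in noise~\cite{DS17}, but the cost there is the filtering variance, which depends on earlier observations only. We know of no earlier exact polynomial-time algorithm for an arbitrary number of noise-corrupted leaders on a weighted path.

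In this work, we give such an algorithm. Its running time is polynomial in $n$ and in the ratio $\omega$ of the largest edge weight to the leader gain. Thus the infinite gain assumed in~\cite{PMD14} can be replaced by any gain that is at least an inverse polynomial fraction of the largest edge weight. The ratios between edge weights are unrestricted. On a ring, the hypothesis that all $k$ leaders are noise-free can be replaced by the hypothesis that one of them is. We do not settle rings without a noise-free leader, or superpolynomial $\omega$, and we claim no speedup in the noise-free case.

The method of~\cite{PMD14} relies on the fact that noise-free leaders cut the network into independent segments. A noise-corrupted leader does not cut the network, so the variance of every node depends on every leader. We use instead a dynamic program that retains the partial solutions that are optimal for some boundary condition. Our main task is to bound their number. We prove that, for nearby boundary conditions, any two optimal partial solutions are ordered: one is obtained from the other by moving leaders in a single direction.

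Several ingredients come from earlier work. The electrical interpretation of noise-corrupted leaders is from~\cite{PYZ17}. Discarding partial solutions that are never optimal is a standard device in partially observed control~\cite{SS73} and sensor scheduling~\cite{VZAHT12}, where the lists may grow exponentially. We linearize a ratio as in fractional programming~\cite{D67}, and our use of a lattice order follows the theory of monotone comparative statics~\cite{T78,MS94}. The monotonicity that we need is proved directly.

Section~\ref{problem.sec} describes the model. Section~\ref{algorithm.sec} presents and analyzes the algorithms. Section~\ref{examples.sec} gives an example, and Section~\ref{conclusion.sec} concludes.

\section{Problem Formulation}\label{problem.sec}

\subsection{System Model}
The network is a path or a ring whose nodes $V=\{1,\dots,n\}$ are numbered in order. Edge $(i,j)$ has weight $1/\nu_{ij}>0$, and $L$ is the weighted Laplacian. For a nonempty leader set $S$, let $D_S$ be the diagonal matrix with ones at the nodes of $S$ and zeros elsewhere. As in~\cite{LFJ14,PYZ17}, the deviations from the desired states obey
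\[
\dot{\mathbf{x}}=-(L+\kappa D_S)\mathbf{x}+\mathbf{d},
\]
where $\mathbf{d}$ is standard white noise and $\kappa>0$ is the leader gain. We define
\[
\omega\triangleq\frac{1}{\kappa\,\min_{(i,j)}\nu_{ij}} .
\]

\subsection{Performance Measure}
The total steady-state variance is~\cite{LFJ14}
\begin{equation}\label{R.eq}
R_\kappa(S)=\tfrac12\,\tr{(L+\kappa D_S)^{-1}}.
\end{equation}
Let $L_{\textit{ff}}$ be $L$ without the rows and columns of $S$. As $\kappa\to\infty$, (\ref{R.eq}) tends to $\frac12\tr{L_{\textit{ff}}^{-1}}$, the objective of~\cite{PMD14}. If one leader $i\in S$ is noise-free, the variance is given by (\ref{R.eq}) with row and column $i$ deleted before inverting. We denote it by $R_\kappa(S,i)$. It has the same limit as $\kappa\to\infty$.

\subsection{The $k$-Leader Selection Problem}
\begin{problem}
On a path, minimize $R_\kappa(S)$ subject to $1\le|S|\le k$. On a ring, minimize $R_\kappa(S,i)$ subject to $i\in S$ and $|S|\le k$.
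\end{problem}

Adding a leader lowers the variance, so we take $|S|=k$ and assume $1\le k<n$. As in~\cite{PMD14}, time is measured in arithmetic operations and comparisons.

\section{Leader Selection Algorithm}\label{algorithm.sec}

\subsection{Leader Selection for a Path Graph}

View edge $(v,v+1)$ as a resistor $r_v=\nu_{v,v+1}$, and each leader as a conductance $\kappa$ to ground. The $x$th diagonal entry of the inverse in (\ref{R.eq}) is then the effective resistance $\rho_x$ from $x$ to ground. For use on rings, we also join nodes $1$ and $n$ to ground by resistors $r_0$ and $r_n$, which are infinite for an ordinary path. We assume throughout that
\[
1/r_v\le\kappa\omega\qquad(0\le v\le n).
\]
For $1\le v<n$, let $f_v(t)=t/(1+r_vt)$. On $[0,\infty)$ this function is strictly increasing, concave, subadditive, and $1$-Lipschitz, and it is smaller than $1/r_v$.

\emph{Truncated networks.}
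A \emph{load} is a pair $\theta=(g,m)$ with $g\ge0$ and $m>0$. Given a node $z$, a load $\theta$, and a leader set $X\subseteq[1,z-1]$, keep only the nodes $1,\dots,z$ and the resistors $r_0,\dots,r_{z-1}$. Give each node $v<z$ the mass $\mu_v=1$ and the ground conductance $\gamma_v$, equal to $\kappa$ if $v\in X$ and to $0$ otherwise. Give node $z$ the mass $\mu_z=m$ and the ground conductance $\gamma_z=g$. Provided the network is connected to ground, define
\[
F_z(X;\theta)\triangleq\sum_{x=1}^z\mu_x\rho_x .
\]
Twice the variance of a set $S$ in the whole network is $F_n(S\setminus\{n\};\theta)$, where $\theta=(1/r_n+\kappa,1)$ if $n\in S$ and $\theta=(1/r_n,1)$ otherwise.

Fix $v\le z$. Let $\rho^{(v)}_x$ be the resistance from $x$ to ground when $v$ is grounded. When $v$ is held at potential one, let $\varphi_x$ be the potential of $x$, and let $c_v$ be the current that leaves $v$ through $r_{v-1}$. Put
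\[
A_v=\sum_{x<v}\mu_x\rho_x^{(v)},\qquad h_v=\sum_{x<v}\mu_x\varphi_x^2 .
\]
These three quantities depend only on the network to the left of $v$. Define $c'_v,A'_v,h'_v$ symmetrically on the right, with $c'_z=A'_z=h'_z=0$. Block inversion gives $\rho_x=\rho_x^{(v)}+\varphi_x^2\rho_v$ and $1/\rho_v=c_v+\gamma_v+c'_v$. Hence
\begin{equation}\label{split.eq}
F_z(X;\theta)=A_v+A'_v+\frac{h_v+\mu_v+h'_v}{c_v+\gamma_v+c'_v}.
\end{equation}
We have $c_1=1/r_0$ and $A_1=h_1=0$. With $t=c_v+\gamma_v$,
\begin{equation}\label{left.eq}
\begin{gathered}
c_{v+1}=f_v(t),\qquad h_{v+1}=\frac{h_v+\mu_v}{(1+r_vt)^2},\\
A_{v+1}=A_v+\frac{h_v+\mu_v}{t+1/r_v}.
\end{gathered}
\end{equation}
The first two formulas are the series and voltage-divider rules. The third is (\ref{split.eq}) with node $v+1$ grounded. Together they imply
\begin{equation}\label{key.eq}
h_{v+1}=(A_{v+1}-A_v)\,(1/r_v-c_{v+1}),
\end{equation}
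and both factors are positive.

The \emph{load at $v$} is $\theta_v=(g_v,m_v)\triangleq(\gamma_v+c'_v,\ \mu_v+h'_v)$. Thus $\theta_z=\theta$, and the mirror image of (\ref{left.eq}) gives
\begin{equation}\label{right.eq}
g_v=\gamma_v+f_v(g_{v+1}),\quad m_v=1+\frac{m_{v+1}}{(1+r_vg_{v+1})^2}.
\end{equation}
By (\ref{split.eq}),
\begin{align}
F_z(X;\theta)&=A_z(X)+\frac{h_z(X)+m}{c_z(X)+g},\label{ratio.eq}\\
F_z(X;\theta)&=F_v(X\cap[1,v-1];\theta_v)+A'_v .\label{dp.eq}
\end{align}
In (\ref{dp.eq}), neither $\theta_v$ nor $A'_v$ depends on $X\cap[1,v-1]$.

\emph{Linearization.}
For a nonempty $X$, write $A,c,h$ for its values at $z$, so that $c>0$. Define the affine function
\[
\ell_X(g,u)\triangleq h+Ac+Ag-cu .
\]
Then $gu-\ell_X(g,u)=(u-A)(c+g)-h$. By (\ref{ratio.eq}), $F_z(X;\theta)-u$ has the same sign as $m-gu+\ell_X(g,u)$. Consequently, the minimum of $F_z(\cdot;\theta)$ over a family of nonempty sets equals $u$ if and only if
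\begin{equation}\label{lin.eq}
m=gu-\min_X\ell_X(g,u).
\end{equation}
In that case the optimal sets are exactly the minimizers of $\ell_X(g,u)$.

\emph{Admissible loads.}
Let $b_n=1/r_n$ and $\Gamma_n=\{b_n,b_n+\kappa\}$. For $v<n$, let $b_v=f_v(b_{v+1})$ and
\[
\Gamma_v=f_v(\Gamma_{v+1})\cup[\,b_v+\kappa,\ b_v+(n-v+1)\kappa\,].
\]
The admissible loads at $v$ form the set $\Theta_v=\Gamma_v\times[1,n-v+1]$. Since $f_v$ is increasing and $1$-Lipschitz, induction gives $\Gamma_v\subseteq[b_v,b_v+(n-v+1)\kappa]$. It follows that (\ref{right.eq}) maps $\Theta_{v+1}$ into $\Theta_v$, for both $\gamma_v=0$ and $\gamma_v=\kappa$. Since $f_v(nt)\le nf_v(t)$, the set $\Gamma_v$ is a union of at most $n+1$ closed intervals $[a,a']$ with $a'\le na$.

Algorithm~\ref{path.alg} maintains a list $\cL(z,j)$ of $j$-subsets of $[1,z-1]$. Each set is stored with its values $A_z,c_z,h_z$, which are updated by (\ref{left.eq}). The routine \textsc{Prune}$(\mathcal C,\Theta_z)$ returns a subfamily of $\mathcal C$ with two properties. It contains a minimizer of $F_z(\cdot;\theta)$ over $\mathcal C$ for every $\theta\in\Theta_z$, and each of its members is such a minimizer for some $\theta\in\Theta_z$. The appendix implements it in $O(n|\mathcal C|)$ time.

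\begin{algorithm}
\caption{Selecting $k$ noise-corrupted leaders in a path.}\label{path.alg}
\begin{algorithmic}
\State \textbf{Input:} resistances $r_0,\dots,r_n$, gain $\kappa$, budget $k$
\State \textbf{Output:} an optimal leader set
\State $\cL(z,0)\gets\{\emptyset\}$ for all $z$; all other lists start empty
\For{$z=2,\dots,n$}
\For{$j=1,\dots,\min(k,z-1)$}
\State $\mathcal C\gets\{X\cup\{z-1\}:X\in\cL(z-1,j-1)\}$
\State $\cL(z,j)\gets\textsc{Prune}(\mathcal C\cup\cL(z-1,j),\Theta_z)$
\EndFor
\EndFor
\State $\mathcal C\gets\cL(n,k)\cup\{X\cup\{n\}:X\in\cL(n,k-1)\}$
\State \textbf{return} a member of $\mathcal C$ of least variance, using (\ref{ratio.eq})
\end{algorithmic}
\end{algorithm}

\subsection{Leader Selection for a Ring Graph}

As in~\cite{PMD14}, we try each node $i$ as the noise-free leader. Grounding $i$ leaves a path of $n-1$ nodes, whose ends are joined to ground by the two edges at $i$. We run Algorithm~\ref{path.alg} on this path with budget $k-1$. If $k=1$, we simply evaluate the variance by (\ref{left.eq}) and (\ref{ratio.eq}). The best of the $n$ results is returned.

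\subsection{Algorithm Analysis}

To bound the lengths of the lists, we order the subsets of $[1,z-1]$ of a given size. Let $N_X(v)=|X\cap[1,v]|$. Write $Q\preceq P$ if $|P|=|Q|$ and $N_P\le N_Q$ everywhere. Equivalently, for every $i$, the $i$th smallest element of $P$ is at least that of $Q$. Write $Q\prec P$ if also $Q\ne P$. This order is a lattice, in which $P\vee Q$ and $P\wedge Q$ have the counting functions $\min(N_P,N_Q)$ and $\max(N_P,N_Q)$. A \emph{box} is a family $[Q,P]=\{X:Q\preceq X\preceq P\}$.

\begin{lemma}\label{cond.lem}
Fix $z$ and $\theta$, and let $Q\prec P$.

(a) If $P$ and $Q$ agree on all nodes $x\ge v$, then $c_v(P)>c_v(Q)$.

(b) If they agree on all nodes $x<y$, and $y\in Q\setminus P$, then $g_y(Q)-g_y(P)\ge\kappa/(1+\omega)$.
\end{lemma}
\begin{proof}
We can pass from $Q$ to $P$ by repeatedly moving the last leader that has not reached its target from its node $x$ to the vacant node $x+1$. For every $t\ge0$,
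\[
\kappa+f_x(t)-f_x(t+\kappa)\ge\kappa-f_x(\kappa)\ge\frac{\kappa}{1+\omega}.
\]
A move changes $c_{x+1}+\gamma_{x+1}$ from $f_x(c_x+\kappa)$ to $f_x(c_x)+\kappa$. It therefore raises $c_v$ for all $v>x+1$, which proves (a). It also changes $g_x$ from $\kappa+f_x(c'_{x+1})$ to $f_x(c'_{x+1}+\kappa)$, and so it lowers $g_y$ for all $y\le x$. In (b), every move has $x\ge y$, and one has $x=y$.
\end{proof}

The next lemma says that if moving leaders to the right does not help, then it hurts once a node on the right is grounded. Let
\[
\delta\triangleq\frac{1}{\kappa(1+2\omega)^2}.
\]

\begin{lemma}\label{ground.lem}
Fix $z$ and $\theta$, and let $Q\prec P$.

(a) Suppose that $Q$ minimizes $F_z(\cdot;\theta)$ on $[Q,P]$, and let $p=\max(P\setminus Q)$. Then $A_v(P)>A_v(Q)$ for $p\le v\le z$, and $A_p(P)-A_p(Q)\ge\delta$.

(b) Suppose that $P$ minimizes $F_z(\cdot;\theta)$ on $[Q,P]$, and let $q=\min(Q\setminus P)$. Then $A'_v(Q)>A'_v(P)$ for $1\le v\le q$, and $A'_q(Q)-A'_q(P)\ge\delta$.
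\end{lemma}
\begin{proof}
We first note that removing a leader $x<v$ raises $A_v$ by at least $\delta$. Indeed, ground $v$, and let $\rho$ and $\tilde\rho$ be the resistances from $x$ to ground before and after the removal. The total conductance incident to $x$ is at most $\kappa(1+2\omega)$, so $\rho\ge1/(\kappa(1+2\omega))$. Since $1/\rho=1/\tilde\rho+\kappa$, we get $\tilde\rho-\rho=\kappa\rho\tilde\rho\ge\kappa\rho^2\ge\delta$. No other resistance decreases.

Let $q_1<\dots<q_s$ and $p_1<\dots<p_s$ be the elements of $Q\setminus P$ and $P\setminus Q$. Then $q_i<p_i$. Set $C_0=Q$, and obtain $C_i$ from $C_{i-1}$ by replacing $q_i$ with $p_i$. Thus $Q\prec C_1\prec\dots\prec C_s=P$. We show by induction on $i\ge1$ that
\begin{equation}\label{ind.eq}
A_v(C_i)>A_v(Q)\qquad(p_i\le v\le z),
\end{equation}
with a difference of at least $\delta$ at $v=p_i$.

To the left of $p_i$, the set $C_i$ is $C_{i-1}$ with one leader removed. Hence
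\[
A_{p_i}(C_i)\ge A_{p_i}(C_{i-1})+\delta\ge A_{p_i}(Q)+\delta .
\]
The second inequality is trivial for $i=1$, and it follows from the induction hypothesis otherwise.

Now suppose that (\ref{ind.eq}) holds at some $v$ with $p_i\le v<z$ but fails at $v+1$. Then $A_{v+1}-A_v$ is smaller for $C_i$ than for $Q$. By Lemma~\ref{cond.lem}(a), $c_{v+1}(C_i)>c_{v+1}(Q)$. So (\ref{key.eq}) gives $h_{v+1}(C_i)<h_{v+1}(Q)$. The two sets agree from $v+1$ on, and $A_{v+1}(C_i)\le A_{v+1}(Q)$. Therefore (\ref{split.eq}) at $v+1$ yields $F_z(C_i;\theta)<F_z(Q;\theta)$, a contradiction. This proves (\ref{ind.eq}), and $i=s$ gives (a).

The argument uses the left-right symmetric formula (\ref{split.eq}) and the recursion (\ref{left.eq}), but not the initial values of that recursion. It also uses that a removed leader has unit mass and incident conductance at most $\kappa(1+2\omega)$, which holds at every node of $[1,z-1]$. Exchanging left and right therefore proves (b).
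\end{proof}

\emph{The last crossing.}
The next two proofs share a construction. Let $P$ and $Q$ be incomparable sets of equal size. The function $d=N_Q-N_P$ takes both signs, and it changes by at most one at each node. After exchanging the names $P$ and $Q$ if necessary, its last nonzero value is positive. Let $y$ be the first node with $d(y)>0$ after the last negative value of $d$. Then $d(y-1)=0$, $y\in Q\setminus P$, and $y<z$.

Call $X_<=X\cap[1,y-1]$ the \emph{head} of $X$, and $X_\ge=X\setminus X_<$ its \emph{tail}. By the choice of $y$,
\begin{equation}\label{cross.eq}
|P_<|=|Q_<|,\qquad Q_\ge\prec P_\ge,\qquad Q_<\not\preceq P_< .
\end{equation}
The box $[P\wedge Q,P\vee Q]$ consists of all unions of a head in $\cB_<=[P_<\wedge Q_<,P_<\vee Q_<]$ with a tail in $[Q_\ge,P_\ge]$. Write $\sigma(X,\theta)$ for the load at $y$, and let $U_<(\sigma)$ be the minimum of $F_y(\cdot;\sigma)$ on $\cB_<$. Suppose that $X$ is optimal in $[P\wedge Q,P\vee Q]$ for $\theta$. By (\ref{dp.eq}), its head is then optimal in $\cB_<$ for $\sigma(X,\theta)$, and
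\begin{equation}\label{head.eq}
U_<(\sigma(X,\theta))=F_z(X;\theta)-A'_y(X).
\end{equation}

\begin{lemma}\label{order.lem}
Let $\cB$ be a box of nonempty subsets of $[1,z-1]$, and let $U(\theta)$ be the minimum of $F_z(\cdot;\theta)$ on $\cB$. Let $P$ and $Q$ be optimal in $\cB$ for the loads $\theta_P=(g_P,m_P)$ and $\theta_Q=(g_Q,m_Q)$, respectively.

(a) If $\theta_P=\theta_Q$, then $P$ and $Q$ are comparable.

(b) If $\theta_P\ne\theta_Q$, $g_P\le g_Q$, and $U(\theta_P)\ge U(\theta_Q)$, then $Q\preceq P$.
\end{lemma}
\begin{proof}
We use induction on $z$, for all boxes at once. For $z\le2$ there is nothing to prove.

(a) Let $\theta$ be the common load. Suppose that $P$ and $Q$ are incomparable, and take their last crossing $y$. Apply Lemmas~\ref{cond.lem}(b) and~\ref{ground.lem}(b) to the pair $P_<\cup Q_\ge\prec P$. Since $g_y$ and $A'_y$ do not depend on the head, we get $g_y(P)<g_y(Q)$ and $A'_y(P)<A'_y(Q)$. The sets $P$ and $Q$ have equal cost, so (\ref{head.eq}) gives
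\[
U_<(\sigma(P,\theta))>U_<(\sigma(Q,\theta)).
\]
Part (b) at the node $y<z$ now gives $Q_<\preceq P_<$, contrary to (\ref{cross.eq}).

(b) Put $u_P=U(\theta_P)$ and $u_Q=U(\theta_Q)$. In the $(g,u)$-plane, travel from $(g_Q,u_Q)$ to $(g_Q,u_P)$, and then to $(g_P,u_P)$. By (\ref{lin.eq}), the pair $(g,u)$ determines $m$, so at least one of these two legs has positive length.

Every point on the way corresponds to a load, because the value of $m$ in (\ref{lin.eq}) stays positive. On the first leg it is at least $m_Q$, since each expression $(u-A)(c+g)-h$ increases with $u$. On the second leg it is at least $m_P$, since $u_P>A_z(P)$ and $g\ge g_P$.

Consider a leg of positive length. Divide it into finitely many closed segments of positive length, on each of which a single $\ell_X$ is minimal. List the corresponding sets in order. Put any set that is optimal at the start of the leg in front of the list, and any set that is optimal at its end behind it.

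Let $X,Y$ be consecutive in this list. They are optimal at a common point, so they are comparable by (a). Also, $X$ is optimal at some point strictly before a point at which $Y$ is optimal. Hence the slope of $\ell_Y$ along the leg is at most that of $\ell_X$. On the first leg this says $c_z(Y)\ge c_z(X)$, and Lemma~\ref{cond.lem}(a) excludes $Y\prec X$. On the second leg it says $A_z(Y)\ge A_z(X)$, and Lemma~\ref{ground.lem}(a) excludes $Y\prec X$. In both cases $X\preceq Y$. Chaining these relations, through any optimal set at the corner, gives $Q\preceq P$.
\end{proof}

Lemma~\ref{order.lem}(b) does not apply when $g$ and $U$ both increase. The next lemma covers every direction of change, provided the change is small. Let
\[
\varepsilon\triangleq\frac{1}{10n(1+2\omega)^2}.
\]
Call two loads \emph{close} if the larger $g$ is at most $1+\varepsilon$ times the smaller, and the larger $m$ is less than $1+\varepsilon$ times the smaller.

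\begin{lemma}\label{chain.lem}
Let $j\ge1$, and let $P$ and $Q$ be optimal among all $j$-subsets of $[1,z-1]$ for loads $\theta_P,\theta_Q\in\Theta_z$. If $\omega\le1/(2n)$, or if the loads are close, then $P$ and $Q$ are comparable.
\end{lemma}
\begin{proof}
Suppose not, take the last crossing $y$, and work in the box $[P\wedge Q,P\vee Q]$. Put
\[
\sigma_P=\sigma(P,\theta_P),\qquad\sigma_Q=\sigma(Q,\theta_Q),
\]
and let $\hat g_P,\hat g_Q$ be their first coordinates. Let $A^*$ be the minimum of $A_y$ on $\cB_<$, and let $E(\sigma)=U_<(\sigma)-A^*>0$. We will prove
\begin{equation}\label{goal.eq}
\hat g_P<\hat g_Q\qquad\text{and}\qquad E(\sigma_P)\ge E(\sigma_Q).
\end{equation}
Lemma~\ref{order.lem}(b) at $y$ then gives $Q_<\preceq P_<$, contrary to (\ref{cross.eq}).

Since $y\in Q\setminus P$, we have $\hat g_Q\ge\kappa$, while $g_y(P)\le\kappa\omega$ under every load. Moreover $h_y\le y-1$, and $m_y\le n-y+1$ under $\theta_Q$. Evaluating (\ref{ratio.eq}) at a head that attains $A^*$ gives
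\begin{equation}\label{EQ.eq}
E(\sigma_Q)\le n/\kappa .
\end{equation}
Every head has $c_y\le\kappa\omega$, and $m_y\ge1$, so $E(\sigma_P)\ge1/(2\kappa\omega)$. This proves (\ref{goal.eq}) when $\omega\le1/(2n)$.

Assume from now on that the loads are close. Choose a rectangle
\[
\Pi=[\bar g,(1+\varepsilon)\bar g]\times[\bar m,(1+\varepsilon)\bar m]
\]
that contains both, with their masses strictly between $\bar m$ and $(1+\varepsilon)\bar m$. Let $\theta^-=((1+\varepsilon)\bar g,\bar m)$ and $\theta^+=(\bar g,(1+\varepsilon)\bar m)$.

\emph{Step 1: changing the tail raises $E$ by at least $\delta$.}
By (\ref{ratio.eq}), every cost strictly increases when $m$ increases and $g$ does not. So, by Lemma~\ref{order.lem}(b), any optimum at $\theta^+$ lies above both $P$ and $Q$, and hence equals $P\vee Q$. Likewise, the only optimum at $\theta^-$ is $P\wedge Q$.

Move $\theta$ along the segment from $\theta^-$ to $\theta^+$. By the same lemma, an optimum at a later point lies above every optimum at an earlier point. Each set is therefore optimal on a closed, possibly empty, subsegment. The sets whose subsegments have positive length form a chain
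\[
P\wedge Q=S_0\prec S_1\prec\dots\prec S_s=P\vee Q,
\]
in which consecutive members are optimal at a common point.

Follow the value $E(\sigma(S_i,\theta))$, where $S_i$ is the current optimum. While $S_i$ is unchanged, (\ref{right.eq}) shows that $g_y$ does not increase and $m_y$ does not decrease. So the value does not decrease.

At a switch from $S_{i-1}$ to $S_i$, the two costs are equal. By (\ref{head.eq}), the value changes by $A'_y(S_{i-1})-A'_y(S_i)$. This is zero if the tails agree. Otherwise it is positive, by Lemma~\ref{ground.lem}(b) applied to $(S_i)_<\cup(S_{i-1})_\ge\prec S_i$. Since $y\in S_0\setminus S_s$, some switch removes $y$. At that switch the same lemma bounds the change below by $\delta$. The tails of $S_0$ and $S_s$ are $Q_\ge$ and $P_\ge$, so
\begin{equation}\label{jump.eq}
E(\sigma(P,\theta^+))\ge E(\sigma(Q,\theta^-))+\delta .
\end{equation}

\emph{Step 2: changing the load within $\Pi$ has little effect.}
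Fix a tail. Set $a_z=1$ and $a_v=(1+r_vg_{v+1})a_{v+1}$ for $y\le v<z$. By (\ref{right.eq}),
\[
g_va_v=\gamma_va_v+g_{v+1}a_{v+1},\qquad
m_y=\sum_{x=y}^z\mu_x\frac{a_x^2}{a_y^2}.
\]
By downward induction, $a_v$ and $g_va_v$ are affine functions of $g$ with nonnegative coefficients. Multiplying $g$ by a factor in $[1,1+\varepsilon]$ thus multiplies each of them by a factor in the same range. So, between any two loads in $\Pi$, the value $g_y$ changes by a factor of at most $1+\varepsilon$, and $m_y$ by a factor of at most $(1+\varepsilon)^3$. Now
\[
E=\min_{\cB_<}\Big(A_y-A^*+\frac{h_y+m_y}{c_y+g_y}\Big)
\]
and $A_y\ge A^*$. Hence $E$ changes by a factor of at most $\beta=(1+\varepsilon)^4$. As $\varepsilon\le1/10$, we have $\beta-1<5\varepsilon$.

\emph{Step 3: proof of (\ref{goal.eq}).}
Let $t\le\kappa\omega$ be the value of $g_y(P)$ under the load $\theta_Q$. By Step~2 and Lemma~\ref{cond.lem}(b),
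\[
\hat g_P\le t+\varepsilon\kappa\omega<t+\frac{\kappa}{1+\omega}\le\hat g_Q .
\]
By Step~2 and (\ref{jump.eq}), $\beta E(\sigma_P)\ge E(\sigma_Q)/\beta+\delta$. If $E(\sigma_P)<E(\sigma_Q)$, then (\ref{EQ.eq}) gives
\[
\delta\le\Big(\beta-\frac1\beta\Big)\frac n\kappa
\le\frac{2(\beta-1)n}{\kappa}<\frac{10\varepsilon n}{\kappa}=\delta,
\]
which is impossible.
\end{proof}

\begin{theorem}\label{path.thm}
On a weighted path with $n$ nodes and any gain $\kappa>0$, Algorithm~\ref{path.alg} finds a set of at most $k$ leaders that minimizes $R_\kappa$ in
\[
O\big(k^2n^6(1+\omega)^4\log^2n\big)
\]
time. If $\omega\le1/(2n)$, it takes $O(k^2n^3)$ time. The same holds when the end nodes are joined to ground by edges of weight at most $\kappa\omega$.
\end{theorem}
\begin{proof}
For $1\le j\le\min(k,z-1)$, call a set \emph{optimal for $\theta$} if it minimizes $F_z(\cdot;\theta)$ among all $j$-subsets of $[1,z-1]$. We claim that $\cL(z,j)$ contains an optimal set for every $\theta\in\Theta_z$, and that each of its members is optimal for some $\theta\in\Theta_z$.

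We use induction on $z$. Let $X$ be optimal for $\theta\in\Theta_z$. Its load at $z-1$ lies in $\Theta_{z-1}$. The part of $X$ before $z-1$ is either empty, and hence listed, or can be replaced by a listed set of the same size that is optimal for this load. By (\ref{dp.eq}), the replacement does not increase the cost. Thus the family passed to \textsc{Prune} contains an optimal set for every $\theta\in\Theta_z$. For these loads, the minimizers within the family are therefore optimal, and the claim follows from the two properties of \textsc{Prune}. Both $(1/r_n,1)$ and $(1/r_n+\kappa,1)$ lie in $\Theta_n$, so the returned set is optimal for the whole network.

It remains to bound the maximum list length $K$. Each of the at most $n+1$ intervals of $\Gamma_z$ has the form $[a,a']$ with $a'\le na$, and so does the range of $m$. Geometric subdivision therefore covers $\Theta_z$ by
\[
O(n\varepsilon^{-2}\log^2n)=O(n^3(1+\omega)^4\log^2n)
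\]
cells, in each of which any two loads are close. By Lemma~\ref{chain.lem}, the sets that are optimal somewhere in a given cell form a chain. The sum of the elements of a set strictly increases along a chain, so a chain has at most $kn$ members. Hence
\[
K=O(kn^4(1+\omega)^4\log^2n).
\]
If $\omega\le1/(2n)$, each list is a single chain, and $K\le kn$. There are at most $kn$ calls to \textsc{Prune}, each on at most $2K$ sets, so the total time is $O(kn^2K)$.
\end{proof}

\begin{theorem}\label{ring.thm}
On a weighted ring with $n$ nodes and any gain $\kappa>0$, a pair $(S,i)$ with $i\in S$ and $|S|\le k$ that minimizes $R_\kappa(S,i)$ can be found in $O(k^2n^7(1+\omega)^4\log^2n)$ time. If $\omega\le1/(2n)$, it can be found in $O(k^2n^4)$ time.
\end{theorem}
\begin{proof}
Deleting row and column $i$ from $L+\kappa D_S$ gives the conductance matrix of a path with leaders $S\setminus\{i\}$. Its ends are joined to ground by two ring edges, which have weight at most $\kappa\omega$. The case $k=1$ takes $O(n)$ time for each $i$. For $k\ge2$, we apply Theorem~\ref{path.thm} once for each of the $n$ choices of $i$.
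\end{proof}

\section{Computational Example}\label{examples.sec}

A small example shows that neither the noise-free optimum nor the greedy choice solves the finite-gain problem. On a path, let $p<q$ be two leaders at resistance distance $d$, and put $s=1/\kappa$. The series and parallel rules give
\[
2R_\kappa(\{p,q\})=\frac{ns(s+d)+\sum_{p<x<q}d_x(d-d_x)}{2s+d}+T .
\]
Here $d_x$ is the distance from $p$ to $x$, and $T$ is the total distance from the nodes outside $[p,q]$ to their nearest leader. Table~\ref{ex.tab} evaluates this formula on five nodes with resistances $4,1,1,1$.

\begin{table}[h]
\caption{Values of $2R_\kappa(S)$, rounded to two decimals.}\label{ex.tab}
\centering
\begin{tabular}{c|cc||c|cc}
$S$&$\kappa=\infty$&$\kappa=\frac1{20}$&$S$&$\kappa=\infty$&$\kappa=\frac1{20}$\\\hline
$\{1,2\}$&6.00&60.55&$\{2,4\}$&5.50&\textbf{57.40}\\
$\{1,3\}$&3.80&58.64&$\{2,5\}$&5.33&57.58\\
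$\{1,4\}$&\textbf{3.17}&57.80&$\{3,4\}$&7.00&58.22\\
$\{1,5\}$&4.00&58.04&$\{3,5\}$&6.50&58.40\\
$\{2,3\}$&7.00&58.22&$\{4,5\}$&9.00&60.22
\end{tabular}
\end{table}

The noise-free optimum is $\{1,4\}$, while the optimum at $\kappa=1/20$ is $\{2,4\}$. The greedy algorithm begins with the median node $3$, and so it misses both.

\section{Conclusion}\label{conclusion.sec}

Exact leader selection on a weighted path does not require leaders that decouple the network. It takes polynomial time whenever the largest edge weight is at most polynomially larger than the common leader gain. The same is true on a ring with one noise-free leader.

Three questions remain. Our bound is polynomial in $\omega$, and we do not know whether this dependence can be removed. The proofs move leaders from one node to another, so they do not cover gains that vary between nodes. Finally, when every leader on a ring is noise-corrupted, the two ends of an arc interact through the rest of the ring, and a single load no longer describes the boundary condition.

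\section*{APPENDIX}

We implement \textsc{Prune}$(\mathcal C,\Theta_z)$ for a family of $M$ distinct nonempty sets. First discard repeated functions among the $\ell_X$, and compute the lower envelope of the rest. By duality, this is a convex hull computation in three dimensions, which takes $O(M\log M)$ time~\cite{PH77}. The envelope divides the $(g,u)$-plane into closed two-dimensional convex faces with $O(M)$ edges in total. On each face, a single $\ell_X$ is minimal. We keep $X$ exactly when its face contains a point with
\begin{equation}\label{test.eq}
g\in\Gamma_z,\qquad 1\le gu-\ell_X(g,u)\le n-z+1 .
\end{equation}

By (\ref{lin.eq}), a kept set is a minimizer over $\mathcal C$ for the admissible load $(g,gu-\ell_X(g,u))$. Conversely, let $u$ be the minimum cost over $\mathcal C$ for some $(g,m)\in\Theta_z$. The point $(g,u)$ lies in a face. By (\ref{lin.eq}), the set of that face is a minimizer and satisfies (\ref{test.eq}).

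To test (\ref{test.eq}), recall that $gu-\ell_X=(u-A)(c+g)-h$. Any solution thus has $0\le u\le A+(h+n)/c$. Clip the face to this range of $u$, and to each interval of $\Gamma_z$ in turn. On each resulting nonempty compact convex polygon, the values of $gu-\ell_X$ form an interval. The function increases with $u$, so its extremes are attained on the boundary. On each edge it is a polynomial of degree at most two in one variable, whose extremes take $O(1)$ operations to find. All the tests together take $O(nM)$ time. Since $M\le2^n$, this also covers the cost of the envelope.

\begin{thebibliography}{99}
\bibitem{PB10} S. Patterson and B. Bamieh, ``Leader selection for optimal network coherence,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2010.
\bibitem{LFJ14} F. Lin, M. Fardad, and M. R. Jovanovi\'c, ``Algorithms for leader selection in stochastically forced consensus networks,'' \emph{IEEE Trans. Automatic Control}, vol. 59, 2014.
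\bibitem{MS12} S. Mahalanabis and D. \v{S}tefankovi\v{c}, ``Subset selection for Gaussian Markov random fields,'' arXiv:1209.5991, 2012.
\bibitem{LPSYZ19} H. Li, R. Peng, L. Shan, Y. Yi, and Z. Zhang, ``Current flow group closeness centrality for complex networks,'' in \emph{Proc. WWW}, 2019.
\bibitem{PMD14} S. Patterson, N. McGlohon, and K. Dyagilev, ``Efficient, optimal $k$-leader selection for coherent, one-dimensional formations,'' arXiv:1412.6595, 2014.
\bibitem{PMD17} S. Patterson, N. McGlohon, and K. Dyagilev, ``Optimal $k$-leader selection for coherence and convergence rate in one-dimensional networks,'' \emph{IEEE Trans. Control of Network Systems}, vol. 4, 2017.
\bibitem{MP17} E. Mackin and S. Patterson, ``Submodular optimization for consensus networks with noise-corrupted leaders,'' arXiv:1712.08212, 2017.
\bibitem{FL16} K. Fitch and N. E. Leonard, ``Joint centrality distinguishes optimal leaders in noisy networks,'' \emph{IEEE Trans. Control of Network Systems}, vol. 3, 2016.
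\bibitem{PYZ17} S. Patterson, Y. Yi, and Z. Zhang, ``A resistance distance-based approach for optimal leader selection in noisy consensus networks,'' arXiv:1708.06873, 2017.
\bibitem{DS17} C. R. Dance and T. Silander, ``Optimal policies for observing time series and related restless bandit problems,'' arXiv:1703.10010, 2017.
\bibitem{SS73} R. D. Smallwood and E. J. Sondik, ``The optimal control of partially observable Markov processes over a finite horizon,'' \emph{Operations Research}, vol. 21, 1973.
\bibitem{VZAHT12} M. P. Vitus, W. Zhang, A. Abate, J. Hu, and C. J. Tomlin, ``On efficient sensor scheduling for linear dynamical systems,'' \emph{Automatica}, vol. 48, 2012.
\bibitem{D67} W. Dinkelbach, ``On nonlinear fractional programming,'' \emph{Management Science}, vol. 13, 1967.
\bibitem{T78} D. M. Topkis, ``Minimizing a submodular function on a lattice,'' \emph{Operations Research}, vol. 26, 1978.
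\bibitem{MS94} P. Milgrom and C. Shannon, ``Monotone comparative statics,'' \emph{Econometrica}, vol. 62, 1994.
\bibitem{PH77} F. P. Preparata and S. J. Hong, ``Convex hulls of finite sets of points in two and three dimensions,'' \emph{Communications of the ACM}, vol. 20, 1977.
\end{thebibliography}

\end{document}
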